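# Learning Mixtures of Product Distributions using Correlations between Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of clustering samples from a mixture of $T$ product distributions. Chaudhuri and Rao (COLT 2008) split the coordinates into two halves and project onto the top singular vectors of the covariance between them. Their main theorem asserts that, under a spreading condition, this subspace of dimension $2T$ retains nearly all of the effective distance between every two centers.

We show that this assertion is false as printed: no algorithm using polynomially many samples achieves it in dimension $O(T)$. We give a short proof of both conclusions of the theorem, with better constants, for a variant that uses $O(T)$ blocks of coordinates and has dimension $O(T^2)$. When every vector in the span of the centers has spread $16T$, the proof applies to the original algorithm, in dimension $2T$. The larger dimension still permits clustering at the separations that Chaudhuri and Rao claimed.

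## 1 Introduction

In a mixture $\sum_i w_iD_i$ of distributions on $\mathbf R^n$, every sample has a hidden source $i$, and to cluster the samples is to recover their sources. Spectral methods begin by finding a small subspace in which the centers $\mu_i$ remain far apart. In general, the directions of largest variance serve this purpose only when the separation grows polynomially with $1/w_{\min}$, where $w_{\min}$ is the least weight.

Chaudhuri and Rao [CR08] observed that, for product distributions, the covariance between disjoint sets of coordinates depends only on the centers and weights. Their algorithm, CORR-SUBSPACE, applies an SVD to the covariance between two random halves of the coordinates. Their main theorem [CR08, Theorem 1] states that, with constant probability, its output $\mathcal K$ has dimension at most $2T$ and satisfies

$$d_{\mathcal K}(\mu_i,\mu_j)\ \ge\ \tfrac{99}{100}\big(\bar d(\mu_i,\mu_j)-49Tc_{ij}^2\log\Lambda\big)\qquad\text{for all } i\ne j. \tag{1}$$

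Here $d_{\mathcal K}$ is the squared distance after projection, and $\bar d$ is the squared distance with each coordinate truncated at $c_{ij}$; Section 2 has the definitions. Under a stronger spreading condition, the theorem also bounds the variance of each $D_i$ in $\mathcal K$ by $11\sigma_*^2$.

This theorem cannot be proved exactly as printed. The algorithm violates (1) on three spherical Gaussians, and no other algorithm can restore the statement. We prove it with the dimension bound raised to $400T^2$.

The proof rests on two observations. Call a set of coordinates *light* if no vector in the span of the centers has more than two thirds of its squared length there, and *heavy* otherwise. First, the covariance between a light set and its complement captures the differences of the centers on that set. This takes a few lines and needs no spectral gap. Second, any partition of the coordinates has fewer than $2T$ heavy blocks, because a projection of rank $T$ has trace $T$. With two blocks, both may be heavy, and this is how the original algorithm fails. With $400T$ random blocks, we can afford to lose the heavy ones.

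These observations replace the grouping of coordinates by scale, the Frobenius norm lemmas, the induction on singular vectors and the approximate basis construction of [CR08]. The entire proof, including the sampling error, is in Sections 4.1–4.3.

### Related Work

Distance-based clustering in dimension $n$ works at separation of order $\sigma n^{1/4}$, up to logarithms [DS00, AK01]. This rate is the reason a subspace of dimension $O(T^2)$ suffices for us. The spectral methods of [KSV05, AM05, Mit26] avoid the power of $n$ but pay polynomially in $1/w_{\min}$.

The closest work is [CR08]. From it we take the use of covariances between disjoint coordinates, the thresholded SVD, and the idea that a balanced split controls the variance. We use none of its lemmas. Several of its proofs are deferred to the thesis [Cha07], which we have not examined; our corrections refer to the conference paper.

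Later analyses assume more about the centers. Chaudhuri, Kakade, Livescu and Sridharan [CKLS09] start from two views in which the centers have full rank. Anandkumar, Hsu and Kakade [AHK12, Appendix D.3] show that a random partition produces such views when the centers are incoherent. Lemma 6 below is an elementary statement of the same kind. Incoherence is also assumed in [JO14, ZCW22]. These results do not cover mixtures that satisfy only the pairwise spreading condition, and we know of no earlier correction of (1).

Several of our tools are familiar. Lightness is a quantitative relative of the row deletion condition in factor analysis [AR56]. Lemma 4 is the fact that leverage scores sum to the rank. Lemma 8 adapts the standard gap-free residual bound for the SVD (see [CKS24, Section 4.1]) to an off-diagonal block. Our clustering step combines single linkage, as in [AM05], with projection onto estimated differences of centers, as in [Mit26]. The lower bound uses moment matching, as in [MV10].

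### Discussion

**Differences from the printed statements.** The substantive change is the dimension. Theorem 3 shows that it must be superlinear in $T$; we do not know whether $T^2$ is optimal.

There are also three points of bookkeeping.

- Our sample size depends on $\sigma_{\max}$ and $1/c_{\min}$. So do the bounds in [CR08, Lemmas 10–13], although the theorems there omit these parameters.
- We cluster at most $n\Lambda$ points. Some upper bound is necessary, since Gaussians overlap.
- We match the printed clustering constants, 59 and 150, only when $n\Lambda$ exceeds a very large absolute constant. Four times these constants suffice for every $n$.

## 2 A Summary of the Results

Logarithms are natural, $x^f$ is coordinate $f$ of $x$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $P_{\mathcal K}$ for the orthogonal projection onto a subspace $\mathcal K$, and $P_F$ for the projection onto a set $F$ of coordinates.

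**Mixtures and Centers.** The distributions $D_1,\dots,D_T$, with $T\ge2$, are binary product distributions or axis-aligned Gaussians. Their means $\mu_i$ span a subspace $\mathcal C$. Put $\bar\mu=\sum_iw_i\mu_i$ and $\delta_{ij}=\mu_i-\mu_j$.

**Directional Variance.** The largest variance of any $D_i$ along a unit vector is $\sigma^2$. Along unit vectors of $\mathcal C$ it is $\sigma_*^2$, which we assume positive. The largest variance of the whole mixture along a unit vector is $\sigma_{\max}^2$.

**Distance and Effective Distance.** Given a parameter $\Lambda$, let $c_{ij}>0$ be the $\lceil49T\log\Lambda\rceil$-th largest of the numbers $|\delta_{ij}^f|$, and let $c_{\min}=\min_{i\neq j} c_{ij}$. Define

$$d_{\mathcal K}(\mu_i,\mu_j)=\|P_{\mathcal K}\delta_{ij}\|^2,\qquad \bar d(\mu_i,\mu_j)=\sum_f\min\{(\delta_{ij}^f)^2,\,c_{ij}^2\}.$$

In [CR08], $\Lambda$ is a polynomially bounded number exceeding $\sigma_{\max}T\log^2n/(w_{\min}c_{\min}^2)$. Our counterexamples respect this requirement. Our positive results use only the convention $\Lambda\ge8$.

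**The Spreading Conditions.** The *spreading condition* is $\bar d(\mu_i,\mu_j)\ge49Tc_{ij}^2\log\Lambda$ for all $i\ne j$; the choice of $c_{ij}$ ensures it. A vector $v$ has *spread* $R$ if $\|v\|^2\ge R\max_f(v^f)^2$. The *strong spreading condition* asks that every vector in $\mathcal C$ have spread $32T\log(\sigma/\sigma_*)$. We call $\mathcal C$ *flat* if all its vectors have spread $16T$. Thus

$$\text{under strong spreading, either } \mathcal C \text{ is flat or } \sigma^2<e\sigma_*^2. \tag{2}$$

**A Formal Statement of the Results.** Like CORR-SUBSPACE, our algorithm is given $T$ and a threshold $\tau$. We allow any $0<\tau\le w_{\min}c_{\min}^2/3200$. With $C_0$ a large absolute constant, set

$$\eta=\frac{\tau\sigma_*}{50\sigma},\qquad \kappa^2=1+\frac{\sigma_{\max}^2}{w_{\min}},\qquad N_0=\frac{C_0\,n\,\kappa^4}{\eta^2}.$$

**Theorem 1 (Spanning centers)** *Run* BLOCK-SUBSPACE *on at least $N_0$ samples. With probability at least $1-\frac1{4n}$ over the samples and at least $\frac15$ over its own choices, its output $\mathcal K$ has dimension at most $400T^2$ and the following properties.*

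1. *For all $i\ne j$,*
$$d_{\mathcal K}(\mu_i,\mu_j)\ge\tfrac{99}{100}\bar d(\mu_i,\mu_j)-16Tc_{ij}^2.$$
*In particular, (1) holds.*
2. *Under strong spreading, every $D_i$ has variance at most $(1.8\sigma_*)^2$ along every unit vector of $\mathcal K$.*

*If $\mathcal C$ is flat, these conclusions hold for* CORR-SUBSPACE *as well. In that case both algorithms achieve, with the stated probabilities, $\dim\mathcal K\le2T$ and $d_{\mathcal K}(\mu_i,\mu_j)\ge\frac{99}{100}\|\delta_{ij}\|^2$ in addition.*

**Theorem 2 (Clustering)** *Let $\ell=\log\Lambda+\log n$ exceed a suitable absolute constant. Suppose that one of the following holds.*

1. *For all $i\neq j$, $\bar d(\mu_i,\mu_j)\ge59\sigma^2T\ell$ (for Gaussians), or $\bar d(\mu_i,\mu_j)\ge59T\ell$ (for binary product distributions).*
2. *The distributions are Gaussian, strong spreading holds, and $\bar d(\mu_i,\mu_j)\ge150\sigma_*^2T\ell$ for all $i\neq j$.*

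*Let $S,S'$ be independent sets of samples with $|S'|\ge N_0$ and $C_0\log n/w_{\min}\le|S|\le n\Lambda$. Then* BLOCK-CLUSTER *clusters $S$ correctly, with probability at least $\frac15$ over its own choices and at least $1-\frac1{2n}$ over the samples. If the constants 59 and 150 are multiplied by four, no assumption on $\ell$ is needed.*

To cluster $S'$ too, take $|S|=|S'|$ and exchange their roles, as in [CR08]. This requires $\Lambda\ge N_0/n$, a bound polynomial in $\kappa$, $\sigma/\sigma_*$ and $1/\tau$.

**Theorem 3 (Linear dimension is impossible)** *Fix $B,\varepsilon>0$. Consider any algorithm that outputs a subspace of dimension at most $BT$ from a number of samples polynomial in $n,T,\sigma,\sigma_{\max},\sigma/\sigma_*,1/w_{\min}$ and $1/c_{\min}$. There is an equally weighted mixture of binary product distributions, satisfying the spreading condition with $\Lambda=n^7$, on which the algorithm achieves (1) with probability at most $\varepsilon$.*

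## 3 Algorithm BLOCK-CLUSTER

The clustering algorithm learns a subspace from one set of samples and uses it on another.

**Algorithm BLOCK-CLUSTER$(S,S')$**

1. Compute $\mathcal K=$ BLOCK-SUBSPACE$(S')$.
2. For $x,y\in S$, let $\rho(x,y)=\max_u|\langle u,x-y\rangle|$. Here $u$ ranges over the normalizations of the nonzero vectors $P_{\mathcal K}(z-z')$ with $z,z'\in S\setminus\{x,y\}$, and an empty maximum is 0.
3. Run single linkage on $S$ with dissimilarity $\rho$ until $T$ clusters remain.

**Algorithm BLOCK-SUBSPACE**

**Step 1: Split.** Choose $m\in\{2,400T\}$ by a fair coin. Partition the coordinates uniformly at random into $m$ blocks of equal size, padding with identically zero coordinates if necessary.

**Step 2: Sample.** Compute the empirical covariance matrix $\hat\Sigma$.

**Step 3: Compute Singular Spaces.** For each block $F$, with complement $G$, let $\hat A_F=P_F\hat\Sigma P_G$. Let $\mathcal K_F$ be the span of the left singular vectors of $\hat A_F$ whose singular values exceed $\tau$.

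**Step 4: Output.** Return the orthogonal sum $\mathcal K=\bigoplus_F\mathcal K_F$.

For $m=2$ this is CORR-SUBSPACE, apart from a cap of $T$ vectors per half, which we show is not exceeded. The coin only guesses whether $\mathcal C$ is flat. Both algorithms take time polynomial in $n$, $T$ and the number of samples.

## 4 Analysis of Algorithm BLOCK-CLUSTER

**Notation.** Write $\Pi=P_{\mathcal C}$. A block $F$ with complement $G$ is *light* if $\|P_Fv\|^2\le\frac23\|v\|^2$ for all $v\in\mathcal C$. Equivalently,

$$\|v\|\le\sqrt3\,\|P_Gv\|\qquad\text{for all }v\in\mathcal C. \tag{3}$$

**Covariance Matrix.** Let $L=\sum_iw_i(\mu_i-\bar\mu)(\mu_i-\bar\mu)^{\mathsf T}$, whose range lies in $\mathcal C$. Each $D_i$ has independent coordinates, so the covariance $\Sigma$ of the mixture is $L$ plus a diagonal matrix. Hence

$$A_F:=P_F\Sigma P_G=P_FLP_G.$$

**Proof Structure.** Section 4.1 shows that the light blocks carry almost all of the effective distance. Section 4.2 shows that the algorithm retains the distance on each light block. Section 4.3 combines the two to prove Theorem 1, and Section 4.4 deduces Theorem 2.

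### 4.1 The Random Partition

**Lemma 4** *Every partition has fewer than $2T$ heavy blocks.*

**Proof:** If $F$ is heavy, the positive semidefinite matrix $\Pi P_F\Pi$ has an eigenvalue, and hence a trace, greater than $2/3$. Over all blocks, the traces sum to $\operatorname{tr}\Pi\le T$. □

The heavy blocks depend on the partition, so we control all unions of $2T$ blocks at once.

**Lemma 5** *Let $m=400T$. With probability at least $1-e^{-T}$, every union $J$ of $2T$ blocks and every pair $i\ne j$ satisfy*

$$\sum_{f\in J}\min\{(\delta_{ij}^f)^2,c_{ij}^2\}\le\tfrac1{100}\bar d(\mu_i,\mu_j)+15Tc_{ij}^2.$$

**Proof:** Fix the pair and the indices of the blocks, and let $x_f=\min\{(\delta_{ij}^f/c_{ij})^2,1\}$. The set $J$ contains any $k$ given coordinates with probability at most $200^{-k}$. Using $e^x\le1+2x$ on $[0,1]$ and expanding the product,

$$\mathbf E\,e^{\sum_{f\in J}x_f}\le\mathbf E\prod_{f\in J}(1+2x_f)\le\prod_f\Big(1+\frac{x_f}{100}\Big)\le e^{\sum_fx_f/100}.$$

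By Markov's inequality, the claimed bound fails with probability at most $e^{-15T}$. There are $\binom{400T}{2T}\le(200e)^{2T}\le e^{13T}$ choices of blocks and at most $e^T$ pairs. □

**Lemma 6** *Let $m=2$ and let $\mathcal C$ be flat. With probability at least $7/16$, both blocks are light.*

**Proof:** Flatness applied to $\Pi e_f$ gives $\Pi_{ff}\le1/(16T)$. Let $\epsilon_f$ be $1$ on $F$ and $-1$ on $G$, and let $W=\Pi(P_F-P_G)\Pi$. Since $\mathbf E\,\epsilon_f\epsilon_g\le0$ for $f\ne g$,

$$\mathbf E\|W\|^2\le\mathbf E\operatorname{tr}W^2=\sum_{f,g}\mathbf E[\epsilon_f\epsilon_g]\,\Pi_{fg}^2\le\sum_f\Pi_{ff}^2\le\frac1{16}.$$

So $\|W\|\le1/3$ with probability at least $7/16$. In that case, for every unit $v\in\mathcal C$, the numbers $\|P_Fv\|^2$ and $\|P_Gv\|^2$ sum to 1 and differ by at most $1/3$. □

### 4.2 Working with Samples

The samples enter only through the following standard estimate.

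**Lemma 7** *With $N\ge N_0$ samples, $\|\hat\Sigma-\Sigma\|\le\eta$ with probability at least $1-\frac1{4n}$.*

**Proof:** Call $Y$ *$s$-subgaussian* if $\mathbf Ee^{\lambda Y}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. Fix a unit vector $u$. Under $D_i$, the variable $\langle u,X-\mu_i\rangle$ is $\sigma$-subgaussian in the Gaussian case. It is 1-subgaussian in the binary case, by Hoeffding's lemma. Also $|\langle u,\mu_i-\bar\mu\rangle|\le\sigma_{\max}/\sqrt{w_{\min}}$. So, under the mixture, $Y=\langle u,X-\bar\mu\rangle$ is $O(\kappa)$-subgaussian. The same bound gives $c_{\min}\le2\kappa$, and hence $\eta\le\kappa^2$.

Bernstein's inequality for the mean of $Y^2$ and Hoeffding's for the mean of $Y$ [Ver18, Sections 2.6–2.8] give, for an absolute $c>0$,

$$\Pr\big[\,|u^{\mathsf T}(\hat\Sigma-\Sigma)u|>\eta/2\,\big]\le4e^{-cN\eta^2/\kappa^4}.$$

There is a set of at most $9^n$ unit vectors such that $\|M\|\le2\max_u|u^{\mathsf T}Mu|$ over this set for every symmetric $M$ [Ver18, Section 4.4]. Take a union bound over it. □

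Assume this event through Section 4.3. A unit vector $v\in\mathcal K_F$ equals $\hat A_Fy$ for some $y$ with $\|y\|\le1/\tau$, and therefore

$$\|v-A_Fy\|\le\|\hat\Sigma-\Sigma\|/\tau. \tag{4}$$

The right side is less than 1, so no unit vector of $\mathcal K_F$ is orthogonal to the range of $A_F$. Thus $\dim\mathcal K_F\le\operatorname{rank}A_F\le T$, and $\dim\mathcal K\le mT$.

The next lemma is the main step.

**Lemma 8** *If $F$ is light, then $\|P_{\mathcal K_F}\delta_{ij}\|^2\ge\|P_F\delta_{ij}\|^2-8\tau/w_{\min}$ for all $i\neq j$.*

**Proof:** Let $r=(P_F-P_{\mathcal K_F})\delta_{ij}$. The loss to be bounded is $\|r\|^2=\langle r,\delta_{ij}\rangle$. Since $r$ is supported on $F$ and orthogonal to $\mathcal K_F$,

$$\|P_GLr\|=\|A_F^{\mathsf T}r\|\le\|\hat A_F^{\mathsf T}r\|+\eta\|r\|\le2\tau\|r\|.$$

But $Lr\in\mathcal C$, so (3) gives $\|Lr\|\le4\tau\|r\|$. Therefore

$$\|r\|^4\le2\langle r,\mu_i-\bar\mu\rangle^2+2\langle r,\mu_j-\bar\mu\rangle^2\le\frac{2\,r^{\mathsf T}Lr}{w_{\min}}\le\frac{8\tau}{w_{\min}}\|r\|^2.\qquad\square$$

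**Lemma 9** *If $m=2$ and both blocks are light, every $D_i$ has standard deviation at most $1.8\sigma_*$ along every unit vector of $\mathcal K$.*

**Proof:** Let $|v|_i$ be the standard deviation of $\langle v,X\rangle$ under $D_i$. This is a seminorm, and independence gives $|v|_i^2=|P_Fv|_i^2+|P_Gv|_i^2$. It therefore suffices to treat a unit vector $v\in\mathcal K_F$.

Take $y$ as in (4) and put $u=LP_Gy\in\mathcal C$. Then $\|v-P_Fu\|\le\sigma_*/(50\sigma)\le0.02$. Since $G$ is light, $\|u\|\le\sqrt3\|P_Fu\|\le1.02\sqrt3$. Hence

$$|v|_i\le|P_Fu|_i+\sigma\|v-P_Fu\|\le|u|_i+0.02\sigma_*\le(1.02\sqrt3+0.02)\sigma_*<1.8\sigma_*.\qquad\square$$

### 4.3 The Combined Analysis

**Proof (of Theorem 1):** Suppose first that $\mathcal C$ is flat. With probability at least $7/32$, we have $m=2$ and both blocks are light. For CORR-SUBSPACE, which has no coin, the probability is at least $7/16$. Then $\dim\mathcal K\le2T$, and Lemma 8 gives

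$$d_{\mathcal K}(\mu_i,\mu_j)\ge\|\delta_{ij}\|^2-c_{\min}^2/200\ge\tfrac{99}{100}\|\delta_{ij}\|^2.$$

This implies part 1. Lemma 9 gives part 2.

Now suppose that $\mathcal C$ is not flat. By (2), part 2 holds for every subspace. With probability at least $(1-e^{-T})/2$, we have $m=400T$ and the event of Lemma 5 occurs. By Lemma 4, the heavy blocks lie in a union of $2T$ blocks. Summing Lemma 8 over the light blocks,

$$d_{\mathcal K}(\mu_i,\mu_j)\ge\sum_{F\text{ light}}\|P_F\delta_{ij}\|^2-Tc_{\min}^2\ge\tfrac{99}{100}\bar d(\mu_i,\mu_j)-16Tc_{ij}^2.\qquad\square$$

### 4.4 Clustering in the Subspace

Since $n\ge49T\log\Lambda$ and $\Lambda\ge8$, we always have $\ell\ge7$.

**Lemma 10** *Let $\mathcal K$ be a fixed subspace of dimension at most $400T^2$. Suppose that $\langle u,X-\mu_i\rangle$ is $s$-subgaussian under $D_i$ for every $i$ and every unit $u\in\mathcal K$. Suppose also that $d_{\mathcal K}(\mu_i,\mu_j)\ge\alpha s^2T\ell$ for all $i\ne j$, where either $\alpha=180$, or $\alpha=45$ and $\ell\ge712$. For $S$ as in Theorem 2, Steps 2 and 3 of* BLOCK-CLUSTER *succeed with probability at least $1-\frac1{4n}$.*

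**Proof:** Rescale so that $s=1$, put $t=\sqrt{20\ell}$, and condition on the sources of the samples. Each direction $u$ used in $\rho(x,y)$ is independent of $x$ and $y$. So $\langle u,x-y\rangle$ is within $t$ of $\langle u,\mathbf E(x-y)\rangle$, except with probability $2e^{-t^2/4}=2e^{-5\ell}$. There are at most $|S|^4/4$ choices of the two pairs, so all these estimates hold except with probability $1/(16n)$. In particular, $\rho(x,y)\le t$ whenever $x$ and $y$ have the same source.

Fix $i\ne j$, and write $\delta=P_{\mathcal K}\delta_{ij}$ and $\Delta=\|\delta\|$, so that $\Delta^2\ge630$. For $z\sim D_i$ and $z'\sim D_j$, write $P_{\mathcal K}(z-z')=\delta+g$. Then $\mathbf E\|g\|^2\le800T^2$ and $\mathbf E\langle g,\delta\rangle^2\le2\Delta^2$. Call the pair $(z,z')$ *good* if

$$\|g\|^2\le1600T^2\qquad\text{and}\qquad|\langle g,\delta\rangle|\le\Delta^2/10.$$

By Markov's inequality, this has probability at least $1-\frac12-\frac13=\frac16$.

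For a good pair, $\delta+g$ has component at least $0.9\Delta$ along $\delta$, and its orthogonal component has length at most $40T$. Its direction $u$ therefore satisfies

$$\langle u,\delta\rangle^2\ge\frac{\Delta^4}{\Delta^2+2000T^2}>80\ell=(2t)^2.$$

The strict inequality holds because $\Delta^2(\Delta^2-80\ell)\ge\alpha(\alpha-40)T^2\ell^2>160000\,T^2\ell$.

By Chernoff bounds, except with probability $T^2n^{-\Omega(C_0)}\le1/(8n)$, every source supplies at least $(C_0/2)\log n$ samples and every two sources supply three disjoint good pairs. If $x$ and $y$ have different sources, one of the three pairs for these sources avoids both points. Hence $\rho(x,y)>2t-t=t$. Single linkage thus completes every source before merging two different ones. □

**Proof (of Theorem 2):** Take $\mathcal K$ from Theorem 1; it is independent of $S$. The spreading condition and $\Lambda\ge8$ give $16Tc_{ij}^2\le0.16\,\bar d$, so $d_{\mathcal K}\ge0.83\,\bar d$ for every pair. We apply Lemma 10 with $\alpha=45$.

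- In case 1, take $s=\sigma$ or $s=1$, and use $0.83\cdot59>45$.
- In case 2 with $\mathcal C$ flat, take $s=1.8\sigma_*$, and use $0.99\cdot150/1.8^2>45$.
- In case 2 with $\mathcal C$ not flat, take $s=\sigma$, and use (2) and $0.83\cdot150/e>45$.

With the constants multiplied by four, use $\alpha=180$. □

## 5 Why the Dimension Must Grow

### 5.1 A Counterexample for Two Halves

Fix $T\ge3$ and let $n\to\infty$. Take a regular simplex $p_1,\dots,p_T\in\mathbf R^{T-1}$ whose vertices have mean zero and identity covariance. Rotate it so that $p_1-p_2=a(1,\dots,1)$ with $a>0$, and so that the last coordinates $t_i=p_i^{T-1}$ are distinct. Distinctness is automatic for $T=3$. For $T>3$ it follows from a generic rotation about $(1,\dots,1)$.

Call the first $T-2$ coordinates of $\mathbf R^n$ *special*, and let $v$ be the indicator vector of the others. Consider equally weighted Gaussians with identity covariance and centers

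$$\mu_i=t_iz-n^2\sum_{f\le T-2}p_i^fe_f,\qquad\text{where }z=v+n^2\sum_{f\le T-2}e_f.$$

Then $\Lambda=n^3$ is admissible, $c_{ij}=|t_i-t_j|$, and every effective distance is $\Theta(n)$. The hypotheses of the first parts of both theorems of [CR08] hold. Moreover $\delta_{12}=av$, so (1) demands $d_{\mathcal K}(\mu_1,\mu_2)\ge(0.99-o(1))a^2n$.

However, $L-zz^{\mathsf T}$ is diagonal, so $A_F=(P_Fz)(P_Gz)^{\mathsf T}$. Take enough samples that $\|\hat\Sigma-\Sigma\|\le\tau/n$; polynomially many suffice. By (4), $\mathcal K_F$ has dimension at most one, and its unit vectors lie within $1/n$ of the line through $P_Fz$. If $F$ contains a special coordinate, then $\langle v,P_Fz\rangle/\|P_Fz\|\le1/n$, and so $\|P_{\mathcal K_F}v\|=o(1)$.

Some half always contains a special coordinate. Thus CORR-SUBSPACE gives

$$d_{\mathcal K}(\mu_1,\mu_2)\le a^2n/2+o(1),$$

and (1) fails for *every* split. With probability at least $1-2^{3-T}$, both halves contain one. Then $d_{\mathcal K}(\mu_1,\mu_2)=o(1)$, and the original clustering algorithm fails as well.

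The step that breaks is [CR08, Lemma 3], which infers correlation from separation. When $F$ contains a special coordinate, the part of $P_Fv$ orthogonal to $P_Fz$ carries almost half of the squared distance between $\mu_1$ and $\mu_2$. Yet it is uncorrelated with every coordinate in $G$.

### 5.2 A Lower Bound for All Algorithms

**Proof (of Theorem 3):** We encode bits as $\pm1$, which does not affect (1). Fix an integer $k>4B/\varepsilon$ and an integer $q$ greater than three times the degree of the sample bound. Put $r=2^kq$ and $T=2r$. Divide the coordinates into groups $I_0,\dots,I_r$ of size $b$, let $b\to\infty$, and put $\gamma=n^{-3}$. Implied constants may depend on $k$ and $q$.

For $\xi\in\{\pm1\}^k$, let $U_\xi$ be the set of $q$ real roots of

$$x(x-1)\cdots(x-q+1)=\theta_\xi,$$

where the $\theta_\xi$ are distinct small constants and $\theta_{(1,\dots,1)}=0$. These sets are disjoint. By Newton's identities, they have the same power sums in every degree below $q$.

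For $a\in\{1,\dots,r\}$ and $J=\{f_1<\dots<f_k\}\subset I_a$, let $\mathcal D_J$ be the equally weighted mixture with centers $\gamma\mathbf 1_{I_1},\dots,\gamma\mathbf 1_{I_r}$ and

$$\gamma u\mathbf 1_{I_0}+\frac{\gamma b}k\sum_{j=1}^k\xi_je_{f_j}\qquad(\xi\in\{\pm1\}^k,\ u\in U_\xi). \tag{5}$$

Any two centers differ by $\Omega(\gamma)$ on at least $b-k$ coordinates, and all their entries have magnitude at most $n^{-2}$. Hence $c_{\min}=\Omega(n^{-3})$, and $\sigma,\sigma_*,\sigma_{\max}$ are $\Theta(1)$. By symmetry, these parameters do not depend on $J$. The choice $\Lambda=n^7$ is admissible, the spreading condition holds, and the algorithm draws $o(n^q)$ samples.

*The samples do not reveal $J$.* Define $\mathcal D_0$ by dropping the sum in (5), and compare the moments $\mathbf E\prod_{f\in Q}X^f$ under $\mathcal D_J$ and $\mathcal D_0$. They agree unless $Q$ meets $J$ and lies in $I_0\cup J$. In that case their difference is a multiple of

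$$\sum_\xi\Big(\prod_{j:\,f_j\in Q}\xi_j\Big)\sum_{u\in U_\xi}u^{|Q\cap I_0|}.$$

This vanishes if $|Q|\le q$, because the inner sum is then independent of $\xi$. Every moment has magnitude at most $n^{-2|Q|}$. By Fourier expansion on the cube, the total variation distance between $\mathcal D_J$ and $\mathcal D_0$ is at most $\sum_{h>q}n^hn^{-2h}\le n^{-q}$. At a cost of $o(1)$ in probability, we may therefore suppose that $\mathcal K$ is computed from $\mathcal D_0$.

*No small subspace works for most $J$.* One pair of centers has difference

$$\delta=\gamma\Big(\frac bk\mathbf 1_J-\mathbf 1_{I_a}\Big).$$

For this pair $c_{ij}=\gamma$ and $\bar d=\gamma^2b$, so (1) requires $\|P_{\mathcal K}\delta\|^2\ge\gamma^2b/2$ for large $b$.

Choose $a$ and then $J$ uniformly at random. For a fixed unit vector $y$, the quantity $\langle y,\delta\rangle/(\gamma b)$ is the mean of $y$ on $J$ minus its mean on $I_a$. Given $a$, its second moment is at most $\|P_{I_a}y\|^2/(bk)$, by the variance formula for sampling without replacement. Averaging over $a$ gives $\mathbf E\langle y,\delta\rangle^2\le\gamma^2b/(kr)$. Summing over an orthonormal basis of $\mathcal K$,

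$$\mathbf E\|P_{\mathcal K}\delta\|^2\le\frac{BT\gamma^2b}{kr}=\frac{2B\gamma^2b}k.$$

By Markov's inequality, the success probability averaged over $J$ is at most $4B/k+o(1)<\varepsilon$. Some $J$ therefore gives the required mixture. □
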